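\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Corrected Generalized Representer Theorem\\ for Hilbert Space Valued Functions, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a corrected form of the Generalized Representer Theorem of Diwale and Jones (2018). That theorem asserts that a family of learning problems with Hilbert space valued outputs is linearly representable exactly when its regularizer is orthomonotone. We prove sufficiency in its original generality. Necessity cannot be proved as printed: it is false already for least squares in $\RR^3$ with a continuous, coercive regularizer. We prove it under three added assumptions and show that none of them can be deleted. The proof turns a violation of orthomonotonicity into a single learning problem that has no representer. It needs no limit in the regularization parameter, no compactness and no existence of minimizers. The corrected theorem retains infinite dimensional outputs and subspace valued maps that are not $r$-regular.
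\end{abstract}

\noindent\textbf{Keywords:} Representer Theorems, Subspace Valued Maps, Orthomonotonicity, Separation

\section{Introduction}

A representer theorem confines the solution of a regularized learning problem to a subspace determined by the data. The classical results concern splines \citep{KW71}, and \citet{SHS01} extended them to regularizers that increase with the Hilbert space norm. Such sufficient conditions follow from one orthogonal projection. The work in a characterization lies in the converse.

\citet{AMP09} characterized the differentiable regularizers that admit a representer theorem, and \citet{DS12} treated lower semicontinuous ones. For interpolation problems, \citet{YCSS13} and \citet{S18} removed the regularity assumptions. \citet{AD14} introduced subspace valued maps and orthomonotone functionals, and obtained a characterization for finite dimensional outputs and $r$-regular maps, which send each vector to a subspace of dimension at most $r$. \citet{DJ18} stated the characterization without either restriction. For a fixed loss, the necessity proofs known to us share one plan: solve a sequence of problems whose regularization weight tends to zero, show that the minimizers converge, and pass to the limit.

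We ask instead for one measurement operator that separates a point from a sublevel set of the regularizer. Given such an operator, one value of the weight and two inequalities finish the proof. The same question reveals a defect in the statement of \citet{DJ18}. A separating operator exists when the output space is large enough or the sublevel set is convex, but in other cases the theorem can fail. The statement also needs a condition on the loss and a condition on the subspace valued map. We therefore do not prove the printed equivalence; we disprove it and prove a corrected one. All comparisons refer to the September 2018 version. We have not examined the theorem in the later revision for densely defined operators \citep{DJ19}.

This paper contributes (i) a proof of the characterization that uses only elementary Hilbert space geometry, (ii) necessity with no dimension restriction for regularizers with convex sublevel sets, and (iii) counterexamples for each of the added assumptions.

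Section \ref{sec:prelim} constructs the separating operator and recalls the definitions. Section \ref{sec:GRT} proves the theorem. Section \ref{sec:examples} gives applications and the counterexamples. The appendix shows that our condition on the map survives composition with the regularization operator.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are real. We write $P_V$ for the orthogonal projection onto a closed subspace $V$, and $\dim V$ for the cardinality of an orthonormal basis of $V$.

\subsection{Continuous Linear Operators}

The null space of a continuous linear operator $L$ is denoted by $\cN_L$ and its adjoint by $L^*$. We use the nearest point theorem: if $B$ is a nonempty closed convex subset of a Hilbert space, then for every $f$ there is $b\in B$ with $\langle f-b,v-b\rangle\le 0$ for all $v\in B$.

\begin{lemma}[Separating operator]
\label{lem:sep}
Let $V,\cZ$ be Hilbert spaces, let $B\subseteq V$ be closed with $0\in B$, and let $f\in V\setminus B$ and $z^\star\in\cZ\setminus\{0\}$. If $\dim V\le\dim\cZ$, or if $B$ is convex, there is a continuous linear $M:V\to\cZ$ with
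\[
Mf=z^\star\qquad\text{and}\qquad \dist(z^\star,MB)>0 .
\]
\end{lemma}
\begin{proof}
If $\dim V\le\dim\cZ$, matching orthonormal bases gives a linear isometry of $V$ into $\cZ$ that sends $f/\|f\|$ to $z^\star/\|z^\star\|$. Let $M$ be this isometry times $c=\|z^\star\|/\|f\|$. Then $\dist(z^\star,MB)=c\dist(f,B)>0$.

If $B$ is convex, take $b$ from the nearest point theorem and put $a=f-b\ne0$. Then $\langle a,f-v\rangle\ge\|a\|^2$ for all $v\in B$, and $v=0$ gives $\langle a,f\rangle>0$. Let $Mv=\langle a,v\rangle z^\star/\langle a,f\rangle$. Then $\|z^\star-Mv\|\ge\|z^\star\|\|a\|^2/\langle a,f\rangle$ for all $v\in B$.
\end{proof}

\subsection{Subspace Valued Maps}

The next definition groups three properties from \citet{DJ18} under one name.

\begin{definition}[Admissible map]
A \textbf{subspace valued map} $S$ on a Hilbert space $U$ assigns to each set $A\subseteq U$ a set $S(A)\subseteq U$ that is stable under scalar multiplication. It is \textbf{admissible} if, for all subspaces $A,A'$, it is
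\begin{enumerate}
\item inclusive: $A\subseteq S(A)$;
\item closed: $S(A)$ is closed whenever $A$ is closed;
\item super additive: $S(A)+S(A')\subseteq S(A+A')$.
\end{enumerate}
\end{definition}

Diwale and Jones require the second property for all closed sets. Our proofs need it only for subspaces, and our counterexamples satisfy the stronger requirement.

For subspaces $A\subseteq A'$, super additivity reads $S(A)+S(A')\subseteq S(A')$. Taking $A'=A$ shows that an admissible map sends closed subspaces to closed subspaces. Since $0\in S(A')$, we also get
\begin{equation}
\label{eq:mono}
S(A)\subseteq S(A')\qquad\text{for all subspaces }A\subseteq A'.
\end{equation}

\begin{definition}[Reducing map]
Let $S$ be admissible. A closed subspace $V$ is \textbf{invariant} if $S(V)\subseteq V$, or equivalently $S(V)=V$. The map $S$ is \textbf{reducing} if $S(A)^\perp$ is invariant for every set $A$.
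\end{definition}

\begin{remark}[Invariant subspaces of a reducing map]
\label{rem:inv}
If $S$ is reducing and $W$ is invariant, then $W^\perp=S(W)^\perp$ is invariant. Hence $\{0\}=U^\perp$ is invariant, and so is $S(A)=S(A)^{\perp\perp}$ for every closed subspace $A$.
\end{remark}

\begin{example}[Reducing maps]
\label{ex:maps}
The applications in \citet[Section 4]{DJ18} use two maps, and both are reducing.
\begin{enumerate}
\item For $S_\RR(A)=\{\lambda a:\lambda\in\RR,\ a\in A\}$, every closed subspace is invariant.
\item Given an orthonormal basis $(e_i)$, let $S_{proj}(A)$ be the closed span of those $e_i$ that are not orthogonal to $A$. On subspaces of $\RR^n$ this agrees with their map of the same name. Each $S_{proj}(A)^\perp$ is a closed span of basis vectors, and is therefore invariant.
\end{enumerate}
\end{example}

\begin{definition}[Composition with a linear operator]
\label{def:pull}
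Let $S$ be admissible on $U$ and let $K:\cH\to U$ be continuous and linear. Put $S_K(A)=K^*S(KA)$. As in \citet{DJ18}, $K$ \textbf{preserves orthogonality} if $S_K$ is admissible and, for every set $A\subseteq\cH$,
\begin{equation}
\label{eq:pres}
KS_K(A)\subseteq S(KA),\qquad K\big(S_K(A)^\perp\big)\subseteq S(KA)^\perp .
\end{equation}
\end{definition}

\subsection{Orthomonotone Functionals}

\begin{definition}[Orthomonotone functional]
A functional $\Omega:U\to\RR\cup\{+\infty\}$ is \textbf{orthomonotone} with respect to $S$ if
\[
\Omega(f+g)\ge\max\{\Omega(f),\Omega(g)\}\qquad\text{for all }A\subseteq U,\ f\in S(A),\ g\in S(A)^\perp .
\]
\end{definition}

This is the two sided notion of \citet{DJ18}. The one sided notion of \citet{AD14} is treated in Remark \ref{rem:variants}.

\section{Generalized Representer Theorem}
\label{sec:GRT}

We work in the setting of \citet{DJ18}. Fix Hilbert spaces $\cH,\cZ_1,\dots,\cZ_{m+1}$ and put $\cZ=\cZ_1\times\dots\times\cZ_m$. Fix lower semicontinuous functionals $C:\cZ\to\RR\cup\{+\infty\}$ and $\Omega:\cZ_{m+1}\to\RR\cup\{+\infty\}$, an admissible map $S$ on $\cZ_{m+1}$, and an operator $L_{m+1}:\cH\to\cZ_{m+1}$ that preserves orthogonality. We abbreviate
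\[
T=S_{L_{m+1}},\qquad R=\Omega\circ L_{m+1}.
\]
Thus $T$ is admissible and $R$ is lower semicontinuous.

A tuple $(L_1,\dots,L_m)$ of continuous linear operators $L_i:\cH\to\cZ_i$ is regarded as one operator $L:\cH\to\cZ$. Since $T$ is inclusive,
\begin{equation}
\label{eq:null}
T(\cN_L^\perp)^\perp\subseteq\cN_L .
\end{equation}
This is the null space preserving property of Diwale and Jones, and it holds for every $L$. Their family of null space preserving functionals is therefore
\[
\cF=\{J_{L,\gamma}: L:\cH\to\cZ\text{ continuous and linear},\ \gamma\ge0\},\qquad J_{L,\gamma}(h)=C(Lh)+\gamma R(h),
\]
where $0\cdot\infty=0$.

\begin{definition}[Linear representability]
The functional $J_{L,\gamma}$ is \textbf{linearly representable} if for every $h\in\cH$ there is $v\in T(\cN_L^\perp)$ with $J_{L,\gamma}(v)\le J_{L,\gamma}(h)$. The family $\cF$ is linearly representable if all its members are.
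\end{definition}

\begin{remark}[Existence of minimizers]
Diwale and Jones ask for a minimizer in $T(\cN_L^\perp)$. This implies the property above, and is equivalent to it whenever $J_{L,\gamma}$ has a minimizer. Their sufficiency proof assumes that a minimizer exists, as it must: consider $C(z)=e^z$ and $\Omega=0$ on $\RR$. With our wording, the sufficiency statement contains theirs and the necessity statement starts from a weaker premise.
\end{remark}

\begin{theorem}[Generalized Representer Theorem, sufficient condition]
\label{thm:suff}
If $R$ is orthomonotone with respect to $T$, then $\cF$ is linearly representable. This applies in particular if $\Omega$ is orthomonotone with respect to $S$.
\end{theorem}
\begin{proof}
Given $L$ and $h$, let $V=T(\cN_L^\perp)$ and $v=P_Vh$. Since $h-v\in V^\perp$, we have $Lv=Lh$ by \eqref{eq:null} and $R(v)\le R(h)$ by orthomonotonicity. Hence $J_{L,\gamma}(v)\le J_{L,\gamma}(h)$.

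For the last claim, let $f\in T(A)$ and $g\in T(A)^\perp$. By \eqref{eq:pres}, the orthomonotonicity inequality for $\Omega$ applies to $L_{m+1}f$ and $L_{m+1}g$, and this is the inequality for $R$.
\end{proof}

For the converse, call $z^\star$ a \textbf{well separated minimizer} of $C$ if
\[
\inf\{C(z):\|z-z^\star\|\ge\varepsilon\}>C(z^\star)\qquad\text{for every }\varepsilon>0 .
\]
The minimizer of a squared loss is well separated in every Hilbert space. The following proposition carries the necessity proof.

\begin{proposition}[Projection inequality]
\label{prop:proj}
Let $\cF$ be linearly representable, let $C$ have a well separated minimizer $z^\star\neq0$, and let $R$ be minimized at $0$. Let $V$ be invariant under $T$. If $\dim V\le\dim\cZ$, or if $R$ has convex sublevel sets, then $R(P_Vh)\le R(h)$ for all $h\in\cH$.
\end{proposition}
\begin{proof}
Suppose that $f=P_Vh$ has $R(f)>R(h)$. Then $R(0)\le R(h)<\infty$, and the closed set
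\[
B=\{v\in V:R(v)\le R(h)\}
\]
contains $0$ but not $f$. Take $M$ from Lemma \ref{lem:sep} and let $L=MP_V$. Then $Lh=z^\star$, and by well separation there is $\delta>0$ with $C(Lv)\ge C(z^\star)+\delta$ for all $v\in B$. Fix $\gamma>0$ with $\gamma(R(h)-R(0))<\delta$. The functional $J=J_{L,\gamma}$ has $J(h)=C(z^\star)+\gamma R(h)$, so
\begin{align*}
J(v)&\ge C(z^\star)+\delta+\gamma R(0)>J(h) &&\text{for }v\in B,\\
J(v)&\ge C(z^\star)+\gamma R(v)>J(h) &&\text{for }v\in V\setminus B.
\end{align*}
But $L$ vanishes on $V^\perp$, so $\cN_L^\perp\subseteq V$, and \eqref{eq:mono} gives $T(\cN_L^\perp)\subseteq T(V)=V$. Thus $J$ is not linearly representable, a contradiction.
\end{proof}

\begin{theorem}[Generalized Representer Theorem, necessary and sufficient conditions]
\label{thm:main}
Assume that
\begin{enumerate}
\item[\textup{(A1)}] $C(0)<\infty$ and $C$ has a well separated minimizer $z^\star\ne0$;
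\item[\textup{(A2)}] $T$ is reducing;
\item[\textup{(A3)}] $R$ has convex sublevel sets, or $\dim T(\RR f)\le\dim\cZ$ for all $f\in\cH$.
\end{enumerate}
Then $\cF$ is linearly representable if and only if $R=\Omega\circ L_{m+1}$ is orthomonotone with respect to $T=S_{L_{m+1}}$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:suff}. Let $\cF$ be linearly representable. By Remark \ref{rem:inv}, $T(\{0\})=\{0\}$, so representability of $J_{0,1}=C(0)+R$ says that $R$ is minimized at $0$.

Let $f\in T(A)$ and $g\in W:=T(A)^\perp$. By (A2) and Remark \ref{rem:inv}, the subspaces $W$, $W^\perp$ and $V=T(\RR f)$ are invariant. Since $f\in W^\perp$, \eqref{eq:mono} gives $f\in V\subseteq W^\perp$. Hence $P_V(f+g)=f$, and Proposition \ref{prop:proj} yields $R(f)\le R(f+g)$. Exchanging $(f,W^\perp)$ with $(g,W)$ yields $R(g)\le R(f+g)$.
\end{proof}

The theorem of \citet{DJ18} is this equivalence without (A1)--(A3). Section \ref{sec:counter} shows that it becomes false when any one of them is deleted. Assumption (A2) holds whenever $S$ is reducing, by Lemma \ref{lem:pull} in the appendix. If the loss and its output space are allowed to vary, the other two assumptions are not needed.

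\begin{corollary}[Arbitrary losses]
\label{cor:all}
Let $T$ be reducing. Then $R$ is orthomonotone with respect to $T$ if and only if $\cF$ is linearly representable for every Hilbert space $\cZ$ and every lower semicontinuous loss $C$ on it.
\end{corollary}
\begin{proof}
One direction is Theorem \ref{thm:suff}. For the other, apply Theorem \ref{thm:main} with $\cZ=\cH\times\RR$ and $C(z)=\|z-(0,1)\|^2$.
\end{proof}

\begin{remark}[Variants]
\label{rem:variants}
The same proofs give the following.
\begin{enumerate}
\item The condition $C(0)<\infty$ serves only to show that $R$ is minimized at $0$. Assuming the latter instead admits the hard constraint $Lh=z^\star$.
\item It suffices that (A1) and (A3) hold for the restriction of $C$ to a closed subspace of $\cZ$, because operators with range in that subspace give a subfamily of $\cF$. For the hinge loss with $m\ge2$ and labels $y_i=\pm1$, use the line $t(y_1,-y_2/2,0,\dots,0)$ as in \citet{DS12}. There the loss is $(1-t)_++(1+t/2)_++m-2$, with well separated minimizer $t=1$.
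\item Replace (A2) by the assumptions that $R$ is minimized at $0$ and that $T(T(A))=T(A)$ for all closed subspaces $A$. Then $\cF$ is linearly representable if and only if the one sided condition holds: $R(f+g)\ge R(f)$ whenever $g\perp T(\RR f)$. Necessity is Proposition \ref{prop:proj} with $V=T(\RR f)$. For sufficiency, note that $T(\RR v)\subseteq T(V)=V$ in the proof of Theorem \ref{thm:suff}.
\end{enumerate}
\end{remark}

\begin{remark}[Relation to previous works]
The proof of Theorem \ref{thm:suff} is the classical projection argument. The use of a zero measurement, and of a test operator that sends $f$ to the minimizer of the loss, comes from \citet{AMP09} and \citet{DS12}. Those papers compare a minimizer with $f+g$ and let the relative weight of the regularizer tend to zero. We make the comparison once, using the gap at a well separated minimum, a device familiar from M-estimation \citep[Section 5.2]{vdV98}. For hard constraints and the map $S_\RR$, an argument without limits already appears in \citet{AMP09}. The idea of measuring every direction of $T(\RR f)$ is due to \citet{AD14}, and the dimension alternative in (A3) corresponds to their use of at least $r$ measurements. We know of no earlier statement of the convex alternative.

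The necessity proof of \citet{DJ18} uses the operator $h\mapsto\langle f,h\rangle z^\star/\|f\|^2$ and asserts that the minimizers tend to $f$ as $\gamma\to0$. That operator controls only one direction of $T(\RR f)$. For the squared loss, the $\ell_1$ norm on $\RR^2$ and $f=(2,1)$, the minimizers lie on the first axis for every $\gamma>0$, so they do not tend to $f$. Lemma \ref{lem:sep} shows that rank one operators do suffice in the convex case, provided they measure along a separating direction.
\end{remark}

\section{Application Examples and Counterexamples}
\label{sec:examples}

Throughout this section $L_{m+1}$ is the identity, so $T=S$ and $R=\Omega$.

\subsection{Least Squares with Hilbert Space Outputs}

Let $C(z)=\sum_{i=1}^m\|y_i-z_i\|^2$, with observations $y_i\in\cZ_i$ not all zero. Then (A1) holds whatever the spaces $\cZ_i$ are. They may, for instance, be the spaces of square integrable random vectors used in stochastic regression. For $S=S_\RR$, assumptions (A2) and (A3) hold too, so Theorem \ref{thm:main} applies to every lower semicontinuous $\Omega$. If $\cH$ is separable and some $\cZ_i$ is infinite dimensional, the same is true for every reducing map $S$.

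\subsection{$\ell_1$-Regularization}

Keep this loss and take $\cH=\ell_2(\mathbb{Z})$, $\cZ=\RR^m$ and $S=S_{proj}$. The space $S(\RR f)$ is infinite dimensional when $f$ has infinite support, so $S$ is not $r$-regular for any $r$. The convex alternative in (A3) still applies, even for $m=1$. A lower semicontinuous $\Omega$ with convex sublevel sets gives a linearly representable family exactly when setting any collection of coordinates to zero never increases $\Omega$. One such regularizer is $\|f\|_1^2$, with the value $+\infty$ outside $\ell_1$.

\subsection{Failure of the Unrestricted Statement}
\label{sec:counter}

Each example below has $m=1$, meets all hypotheses of \citet{DJ18}, and satisfies two of (A1)--(A3). In each, every $J_{L,\gamma}$ has a minimizer in $S(\cN_L^\perp)$, yet $\Omega$ is not orthomonotone.

In Examples \ref{ex:A3} and \ref{ex:A2} we take $\cZ=\RR^k$ with $k\ge1$, and $C(z)=\|z-z^\star\|^2$ with $z^\star\ne0$. The space $\cH$ is finite dimensional and $\Omega$ is continuous and coercive. Minimizers therefore exist, by coercivity for $\gamma>0$ and by linear least squares for $\gamma=0$, and it remains only to check linear representability.

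\begin{example}[Without (A3)]
\label{ex:A3}
Let $\cH=\RR^{k+2}$, $S=S_{proj}$ and
\[
\Omega(x)=\|x\|_1+2\,|x_1x_2\cdots x_{k+1}|\,(1-x_{k+2})^2 .
\]
For $f=(1,\dots,1,0)$ and $g=e_{k+2}\in S(\RR f)^\perp$ we have $\Omega(f+g)=k+2<k+3=\Omega(f)$. So $\Omega$ is not orthomonotone.

Representability follows from the standard fact that $\ell_1$ minimization has a sparse solution \citep[see][]{BCC19}, which we prove for completeness. Given $L$ and $h$, choose among the minimizers of $\|\cdot\|_1$ on $h+\cN_L$ a point $v$ with the fewest nonzero entries. The vectors $Le_i$ with $v_i\ne0$ are linearly independent. Otherwise some nonzero $d\in\cN_L$ is supported in the support of $v$. The function $t\mapsto\|v+td\|_1$ is affine on the interval around $0$ that extends until a nonzero coordinate first vanishes. It is minimal at the interior point $0$, hence constant on that interval. A finite endpoint then gives a sparser minimizer, which is impossible.

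It follows that $v$ has at most $k$ nonzero entries, so $\Omega(v)=\|v\|_1\le\|h\|_1\le\Omega(h)$ and $J_{L,\gamma}(v)\le J_{L,\gamma}(h)$. Moreover $v_i\ne0$ implies $Le_i\ne0$, that is, $e_i$ is not orthogonal to $\cN_L^\perp$. Hence $v\in S(\cN_L^\perp)$.

Since $\dim S(\RR f)=k+1$, the dimension bound in Proposition \ref{prop:proj} cannot be raised even by one. The case $k=1$ is the counterexample in $\RR^3$ mentioned in the abstract.
\end{example}

\begin{example}[Without (A2)]
\label{ex:A2}
Either half of the orthomonotonicity inequality can fail for a convex regularizer.
\begin{enumerate}
\item Let $\cH=\RR^3$, $D=\operatorname{diag}(1,2,3)$, $S(A)=\Span(A\cup DA)$ and $\Omega(x)=\langle x,D^{-1}x\rangle$. The minimizer $v$ of $\Omega$ on $h+\cN_L$ satisfies $D^{-1}v\perp\cN_L$. Thus $v\in D\cN_L^\perp\subseteq S(\cN_L^\perp)$, and $\cF$ is linearly representable. However, for $f=(10,10,10)$ the vector $g=(-1,2,-1)$ is orthogonal to $f$ and $Df$, while $\Omega(f+g)=180<550/3=\Omega(f)$.
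\item Let $\cH=\RR^2$, $S(A)=\Span(A\cup\{e_1\})$ and $\Omega(x)=\max\{|x_1|,|x_1+x_2|\}$. This map is idempotent, and its values are $\RR e_1$ and $\RR^2$. Projection onto either does not increase $\Omega$, so the proof of Theorem \ref{thm:suff} gives representability. However, $f=-e_1$ and $g=2e_2$ give $\Omega(f+g)=1<2=\Omega(g)$.
\end{enumerate}
Neither representability argument uses the form of $C$ or $\cZ$. So the assumption on $T$ cannot be deleted from Corollary \ref{cor:all} either.
\end{example}

\begin{example}[Without (A1)]
Let $\cH=\RR^2$, $S(A)=\Span A$, $\cZ=\RR$, $C(z)=z^2$ and $\Omega(x)=x_1^2$. The origin minimizes every member of $\cF$. However, the orthogonal vectors $f=(1,1)$ and $g=(-1,1)$ give $\Omega(f+g)=0<1=\Omega(f)$.
\end{example}

\section{Conclusion}

Each direction of the Generalized Representer Theorem rests on one geometric step: projection for sufficiency, and separation from a sublevel set for necessity. Sufficiency holds in the generality claimed by \citet{DJ18}. Necessity does not, but it holds under (A1)--(A3), none of which can be deleted. These assumptions admit least squares with infinite dimensional outputs and $\ell_1$ regularization in sequence spaces, the two settings that motivated the original extension.

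\appendix
\section{Appendix}
\subsection{Subspace Valued Maps}

The following lemma allows (A2) to be checked on $S$. It is not used in the proofs above.

\begin{lemma}[Pulling back reducing maps]
\label{lem:pull}
In Definition \ref{def:pull}, if $S$ is reducing and $K$ preserves orthogonality, then $S_K$ is reducing.
\end{lemma}
\begin{proof}
Fix a set $A$, and put $W=S_K(A)^\perp$ and $Y=S(KA)^\perp$. By \eqref{eq:pres} we have $KW\subseteq Y$, so \eqref{eq:mono} gives $S(KW)\subseteq S(Y)=Y$. For $y\in Y$ and $f\in S_K(A)$ we have $\langle K^*y,f\rangle=\langle y,Kf\rangle=0$, again by \eqref{eq:pres}. Hence $S_K(W)=K^*S(KW)\subseteq K^*Y\subseteq W$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Argyriou and Dinuzzo(2014)]{AD14}
A.~Argyriou and F.~Dinuzzo.
A unifying view of representer theorems.
In \emph{International Conference on Machine Learning}, PMLR 32(2):748--756, 2014.

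\bibitem[Argyriou et~al.(2009)]{AMP09}
A.~Argyriou, C.~A. Micchelli, and M.~Pontil.
When is there a representer theorem? Vector versus matrix regularizers.
\emph{Journal of Machine Learning Research}, 10:2507--2529, 2009.

\bibitem[Boyer et~al.(2019)]{BCC19}
C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss.
On representer theorems and convex regularization.
\emph{SIAM Journal on Optimization}, 29(2):1260--1281, 2019.

\bibitem[Dinuzzo and Sch\"olkopf(2012)]{DS12}
F.~Dinuzzo and B.~Sch\"olkopf.
The representer theorem for Hilbert spaces: a necessary and sufficient condition.
In \emph{Advances in Neural Information Processing Systems 25}, 2012. arXiv:1205.1928.

\bibitem[Diwale and Jones(2018)]{DJ18}
S.~Diwale and C.~N. Jones.
A generalized representer theorem for Hilbert space-valued functions.
arXiv:1809.07347, September 2018.

\bibitem[Diwale and Jones(2019)]{DJ19}
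S.~Diwale and C.~N. Jones.
A generalized representer theorem for Hilbert space-valued functions.
Working paper, EPFL Infoscience record 265396, 2019.

\bibitem[Kimeldorf and Wahba(1971)]{KW71}
G.~Kimeldorf and G.~Wahba.
Some results on Tchebycheffian spline functions.
\emph{Journal of Mathematical Analysis and Applications}, 33(1):82--95, 1971.

\bibitem[Schlegel(2018)]{S18}
K.~Schlegel.
When is there a representer theorem? Nondifferentiable regularisers and Banach spaces.
arXiv:1804.09605, 2018.

\bibitem[Sch\"olkopf et~al.(2001)]{SHS01}
B.~Sch\"olkopf, R.~Herbrich, and A.~J. Smola.
A generalized representer theorem.
In \emph{Conference on Computational Learning Theory}, pages 416--426, 2001.

\bibitem[van~der Vaart(1998)]{vdV98}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[Yu et~al.(2013)]{YCSS13}
Y.~Yu, H.~Cheng, D.~Schuurmans, and C.~Szepesv\'ari.
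Characterizing the representer theorem.
In \emph{International Conference on Machine Learning}, PMLR 28(1):570--578, 2013.

\end{thebibliography}

\end{document}
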